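# HOW MUCH TAYLOR-OPTIMAL KERNELS LOSE ON SMOOTH DENSITIES IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

We study estimation of $f(0)$ for a density $f$ on $R^d$ whose derivative of a fixed order $k\ge2$ is bounded in operator norm on a ball about 0. The minimax mean square error over all estimates is found, with its constant, as $d\to\infty$ with a sufficiently large sample (exponential in $d$). In this limit the kernels of Sacks and Ylvisaker, which are optimal for the larger class defined by a Taylor remainder, have efficiency $1/4$ when $k=2$, and an efficiency exponentially small in $k$ in general. The pairs of limiting risks attainable over the two classes are determined exactly. In particular, every estimate that is minimax in the limit for the Taylor class loses a factor of at least 4 on the smooth class.

## 0. Introduction

Suppose $f(0)$ is to be estimated from independent observations $X_1,\dots,X_n$ with density $f$ on $R^d$. Sacks and Ylvisaker [12] found the asymptotically minimax kernel when $f$ is within $m\|x\|^k$ of a polynomial of degree less than $k$. This Taylor class $\mathcal F$ contains discontinuous densities, and the more usual assumption is a bound on the $k$th derivative. That assumption defines a smaller class $\mathcal H$ and a much harder variational problem.

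In a one-dimensional discussion, Section 3D of [12] suggests that little is lost by using the kernels designed for $\mathcal F$ in such problems. Zhao [16] confirmed this conjecture at an interior point for $d=1$, $k=2$, where the efficiency among linear estimates is about 99 percent. Gao [8] solved the endpoint problem. Armstrong and Kolesár [1] found high efficiencies for the usual low-order estimates, again with $d=1$. We show that the conjecture does not extend to high dimension, and we find exactly how much can be gained there.

The results are simplest when $k=2$, so that $\mathcal H$ consists of densities whose Hessian has operator norm at most $2m$. Let $a$ and $b$ be the maximum root mean square errors of an estimate over $\mathcal H$ and $\mathcal F$, in the unit $\delta$ defined at (1.1). Limits are taken as $d\to\infty$ under Assumption A below. The kernel of [12] is here the spherical Epanechnikov kernel, and it has $(a,b)\to(1,1)$. Theorem 1 gives

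$$\inf a\to\tfrac12 ,\tag{0.1}$$

where the infimum is over all estimates. So the mean square error can be divided by 4, and by no more. By Theorem 3, the attainable limits are described by

$$a\ge\tfrac12,\qquad b\ge1,\qquad a+b\ge2.\tag{0.2}$$

Thus the factor 4 is paid by every estimate that is minimax over $\mathcal F$. The other corner $(\frac12,\frac32)$ of (0.2) is reached by a simple nonlinear estimate, while a kernel estimate with $a\to\frac12$ must have $b\to\infty$.

The theorems cover every fixed $k\ge2$. By Theorem 2, the limiting efficiency of the kernels of [12] is .048 for $k=3$ and .0045 for $k=4$. The loss is already visible in moderate dimension, as Section 4B shows.

Donoho and Liu [5] and Donoho [6] reduce such problems to a modulus of continuity, and their theory leads one to expect kernels to be nearly minimax when $d$ is large. It does not evaluate the modulus. Imbens and Wager [9] treat the bounded Hessian class numerically, and McDonald [10] obtains rates for growing $d$. For regression, Young [14] and Young, Shah and Samworth [15] give bounds with explicit dependence on $d$, and [14] includes the limit $d\to\infty$. The constant appearing in [14] at smoothness 2 is that of the Taylor class; (0.1) shows that a bound on the operator norm gives a different one. We know of no earlier evaluation of the constant for $\mathcal H$ with $k\ge2$, or of the region (0.2).

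Two ideas are borrowed. The extremal function in Section 1 is the perfect B-spline of Glaeser and Louboutin (see Schoenberg [13]). The use of hardest pairs drawn from two different classes follows Cai and Low [2].

## 1. The minimax risk

Fix an integer $k\ge2$. Let $S=\{\|x\|<s\}$ have volume $|S|$, let $v$ be the volume of the unit ball, and let $\alpha,m>0$. Among the densities on $R^d$ with $f\le\alpha$ on $S$, define two classes.

- $\mathcal F$ consists of those with $|f(x)-P(x)|\le m\|x\|^k$ on $S$ for some polynomial $P$ of degree less than $k$.
- $\mathcal H$ consists of those in $C^{k-1}(S)$ whose $(k-1)$st derivative along each unit speed segment in $S$ has Lipschitz constant at most $k!\,m$.

By Taylor's formula $\mathcal H\subset\mathcal F$. Define $h$ and $\delta$ by

$$n v m^2h^{2k+d}=\alpha,\qquad \delta=mh^k.\tag{1.1}$$

For an estimate $\hat f$ of $f(0)$ put

$$a(\hat f)=\delta^{-1}\sup_{\mathcal H}\{E(\hat f-f(0))^2\}^{1/2},\qquad b(\hat f)=\delta^{-1}\sup_{\mathcal F}\{E(\hat f-f(0))^2\}^{1/2}.$$

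The *efficiency* of $\hat f$ on $\mathcal H$ is $(\inf a)^2/a(\hat f)^2$.

**ASSUMPTION A.** $ms^k\le\alpha/2$, $\ \alpha|S|\le1/2$, and $h\le s/K$, where $K$ is a sufficiently large constant depending only on $k$.

This assumption is in force throughout. Constants $C$ and $O(\cdot)$ depend only on $k$. Limits are taken as $d\to\infty$, uniformly in $n,\alpha,m,s$. One may therefore let $n\to\infty$ first, as in [12], but this is not necessary. If the first two conditions are equalities, the third reads $n\ge8K^{2k+d}$.

Let $\mathcal P$ be the even polynomials in one variable of degree less than $k$. Let $\mathcal W$ be the even functions $g\in C^{k-1}(R)$ for which $g^{(k-1)}$ has Lipschitz constant at most $k!$. The first lemma is a fact of calculus for which no priority is claimed.

**LEMMA 1.** *If $g\in\mathcal W$, then $g(\|x\|)$ is in $C^{k-1}(R^d)$, and its $(k-1)$st derivative along every unit speed line has Lipschitz constant at most $k!$.*

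**PROOF.** The Taylor polynomial of $g$ of degree $k-1$ at 0 is in $\mathcal P$, and may be subtracted. The derivatives of order $j<k$ of $g(\|x\|)$ are then $O(\|x\|^{k-j})$, which gives the first claim.

For the second we may assume, by mollifying, that $g$ is smooth, and we need only consider a line at distance $\rho>0$ from 0. Put $r=(\rho^2+t^2)^{1/2}$; by symmetry take $t\ge0$. Differentiating Taylor's formula with integral remainder gives

$$\partial_t^k g(r)=(t/r)^kg^{(k)}(r)+\int_0^r g^{(k)}(u)J_k(t,u)\,du,\qquad J_k=\partial_t^k\frac{(r-u)^{k-1}}{(k-1)!}.\tag{1.2}$$

We show that $J_k\ge0$ for $0\le u\le r$. For small $z$, the equation $y=t+z\{(\rho^2+y^2)^{1/2}-u\}$ has the solution

$$y=\frac{t-zu+z\{(t-zu)^2+\rho^2(1-z^2)\}^{1/2}}{1-z^2}.$$

Lagrange's expansion of this solution is $y=t+\sum_{j\ge1}z^j\partial_t^{j-1}(r-u)^j/j!$. Differentiate twice in $t$ to get

$$\sum_{j\ge1}J_{j+1}z^j=\frac{z\rho^2}{r^3}\{(1-\xi z)^2-\eta z^2\}^{-3/2},\qquad \xi=\frac{tu}{r^2},\quad \eta=\frac{\rho^2(r^2-u^2)}{r^4}.$$

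Here $\xi,\eta\ge0$. The last factor is a sum of the terms $\eta^iz^{2i}(1-\xi z)^{-3-2i}$ with positive coefficients, so every $J_{j+1}$ is nonnegative.

Hence (1.2) is bounded in absolute value by what it equals when $g^{(k)}\equiv k!$, namely $\partial_t^kr^k$. This has derivative $k!J_{k+1}(t,0)\ge0$ and tends to $k!$ as $t\to\infty$. It is therefore at most $k!$. ∎

Let $\nu(dr)=d\,r^{d-1}dr$ on $[0,\infty)$, and write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. A beta integral shows that

$$|\varphi(r)|\le C(1-r)_+^j\quad\text{implies}\quad\|\varphi\|_\nu=O(d^{-j}),\qquad 1\le j\le k.\tag{1.3}$$

Call a compactly supported signed measure $\mu$ on $[0,\infty)$ a *rule* if $\int p\,d\mu=p(0)$ for all $p\in\mathcal P$. Set

$$A(\mu)=\sup_{g\in\mathcal W}\Big|\int g\,d\mu-g(0)\Big|,\qquad B(\mu)=\int r^k\,d|\mu|,\qquad V(\mu)=\|d\mu/d\nu\|_\nu^2 .$$

Dilating $\mu$ by $\lambda$ multiplies $A$ and $B$ by $\lambda^k$, and $V$ by $\lambda^{-d}$. When $G=d\mu/d\nu$ exists, the rule defines the kernel estimate

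$$\hat f_\mu=\frac1{nvh^d}\sum_{i=1}^nG(\|X_i\|/h).$$

**LEMMA 2.** *Let $\mu$ be a rule with $V(\mu)<\infty$ and support in $[0,s/h)$. The absolute bias of $\hat f_\mu$ is at most $\delta A(\mu)$ on $\mathcal H$ and at most $\delta B(\mu)$ on $\mathcal F$. Its variance is at most $\delta^2V(\mu)$ on both.*

**PROOF.** Let $\bar f(r)$ be the average of $f(r\theta)$ over unit vectors $\theta$. Then $E\hat f_\mu=\int\bar f(hr)\,d\mu$. If $f\in\mathcal H$, then $\bar f(hr)/\delta$ agrees with a member of $\mathcal W$ on an interval containing 0 and the support of $\mu$. If $f\in\mathcal F$, it is within $r^k$ of a member of $\mathcal P$. Finally, $f\le\alpha$ on $S$, so the variance is at most $\alpha V/(nvh^d)=\delta^2V$. ∎

The lower bounds use functions $u$ on $[0,\infty)$ with $-C_0-r^k\le u(r)\le C_0$. Here $C_0=C_0(k)$ is large enough to cover all the choices made below. Put

$$f_u(x)=\alpha+\delta\{u(\|x\|/h)-C_0\},\qquad x\in S,$$

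and spread the remaining mass, which is at least $1/2$, in proportion to a fixed density on $S^c$. Since $\delta\le\alpha K^{-k}/2$, we have $\alpha/4\le f_u\le\alpha$ on $S$. If $u$ is the restriction of a member of $\mathcal W$, then $f_u\in\mathcal H$ by Lemma 1. If $|u-p|\le r^k$ for some $p\in\mathcal P$, then $f_u\in\mathcal F$.

**LEMMA 3.** *For two such functions $u$ and $w$,*

$$\int(f_u-f_w)^2/f_w\le5\|u-w\|_\nu^2/n.\tag{1.4}$$

*The root mean square errors of any estimate at $f_u$ and at $f_w$ have sum at least*

$$\delta\,|u(0)-w(0)|\,(1-3\|u-w\|_\nu^2).$$

**PROOF.** By (1.1), $I=\int_S(f_u-f_w)^2\le\alpha\|u-w\|_\nu^2/n$. The set $S$ contributes at most $4I/\alpha$ to (1.4). Its complement contributes at most $2(\int_S(f_u-f_w))^2\le2|S|I\le I/\alpha$. This proves (1.4).

The squared Hellinger distance is at most the left side of (1.4). So the joint densities $F_u,F_w$ of the sample satisfy $\int(F_uF_w)^{1/2}\ge1-3\|u-w\|_\nu^2$. Now integrate

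$$|f_u(0)-f_w(0)|\le|\hat f-f_u(0)|+|\hat f-f_w(0)|$$

against $(F_uF_w)^{1/2}$ and apply the Schwarz inequality. ∎

In view of (1.3), a bounded perturbation confined to $r<1$ and vanishing at $r=1$ is nearly undetectable when $d$ is large. This leads to the problem of extrapolating from $r\ge1$ to $r=0$. Define

$$\beta_k=1+2\sum_{1\le j\le k/2}(-1)^j\cos^k\frac{j\pi}{k+1}.\tag{1.5}$$

**LEMMA 4.** *There is a $g_*\in\mathcal W$ with $g_*(0)=\beta_k$ and $|g_*(r)|\le(1-|r|)_+^k$. There are constants $c_0,\dots,c_{k-1}$ such that*

$$\Big|g(0)-\sum_{j<k}c_jg^{(j)}(1)\Big|\le\beta_k\qquad\text{for all }g\in\mathcal W.\tag{1.6}$$

*Moreover $0<\beta_k\le k2^{1-k}$.*

**PROOF.** Let $\zeta_j=\cos(j\pi/(k+1))$ and $U(t)=\prod_{j=1}^k(t-\zeta_j)$. It is classical that $\operatorname{sgn}U$ is orthogonal on $[-1,1]$ to all polynomials of degree less than $k$, and that $\int_{-1}^1|U|=2^{1-k}$ ([4], Chapter 3). Put

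$$g_*(r)=k\int_{-1}^1(t-r)_+^{k-1}\operatorname{sgn}U(t)\,dt.$$

This vanishes for $|r|\ge1$, and $g_*^{(k)}=(-1)^kk!\operatorname{sgn}U$ on $(-1,1)$. It is even because $U$ has the parity of $k$. Taylor's formula at 1 gives the bound on $|g_*|$. Integrating between consecutive $\zeta_j$ gives $g_*(0)=\beta_k$.

Let $L$ be the polynomial of degree less than $k$ that interpolates $t_+^{k-1}$ at the $\zeta_j$. Then

$$\Delta(t):=t_+^{k-1}-L(t)=U(t)D(t),$$

where $D(t)$ is the divided difference of $(\cdot)_+^{k-1}$ at $t,\zeta_1,\dots,\zeta_k$. This is a value of a normalized B-spline, which lies in $[0,1]$, divided by the length of its support, which is at least 1 ([4], Chapter 5). Thus $0\le D\le1$, and

$$0<k\int_{-1}^1|\Delta|=k\int_{-1}^1\Delta\operatorname{sgn}U=\beta_k\le k2^{1-k}.$$

Integration by parts writes $\frac{(-1)^k}{(k-1)!}\int_{-1}^1\Delta\,g^{(k)}$ as $g(0)$ plus a fixed linear combination of the $g^{(j)}(\pm1)$, $j<k$. For even $g$ the terms at $-1$ can be moved to 1, and (1.6) follows. ∎

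**THEOREM 1.** *Under Assumption A, as $d\to\infty$,*

$$\inf_{\hat f}a(\hat f)=\beta_k\,d^{\,k(2k-1)/d}\,(1+O(1/d)).$$

*This holds whether the infimum is over all estimates or over kernel estimates. In particular $\inf a\to\beta_k$.*

**PROOF.** Let $\lambda=d^{(2k-1)/d}$ and $u(r)=\lambda^kg_*(r/\lambda)$. Then $f_{\pm u}\in\mathcal H$, and (1.3) gives $\|u\|_\nu^2=\lambda^{2k+d}\|g_*\|_\nu^2=O(1/d)$. By Lemma 3, every estimate has $a\ge\beta_k\lambda^k(1-O(1/d))$.

For the upper bound, take a smooth probability density $\omega$ supported in $[1,1+1/d]$, with $|\omega^{(j)}|\le Cd^{j+1}$ for $j<k$. Define

$$\mu(dr)=\sum_{j<k}(-1)^jc_j\,(r^j\omega(r))^{(j)}\,dr,$$

so that $\int g\,d\mu=\int\omega(y)\sum_jc_jy^jg^{(j)}(y)\,dy$. Apply (1.6) to $r\mapsto y^{-k}g(yr)$. This shows that $A(\mu)\le\beta_k(1+1/d)^k$. Since $\mathcal W$ contains the linear space $\mathcal P$, it also shows that $\mu$ is a rule.

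The Lebesgue density of $\mu$ is $O(d^k)$ on an interval of length $1/d$, where that of $\nu$ is at least $d$. Hence $V(\mu)=O(d^{2k-2})$. The dilate $\mu^H$ of $\mu$ by $\lambda$ therefore satisfies

$$A(\mu^H)\le\beta_k\lambda^k(1+1/d)^k,\qquad V(\mu^H)=O(1/d).\tag{1.7}$$

By Lemma 2, $a^2\le A^2+V$, and the theorem follows. ∎

## 2. The Taylor-optimal kernels

Write $[y]_c$ for $y$ truncated to $[-c,c]$. We use the following description of the kernel of Sacks and Ylvisaker ([11]; [12], Lemma 2 and (1.8)). It minimizes

$$\frac\alpha n\int\Gamma^2+\Big(m\int|\Gamma|\,\|x\|^k\Big)^2$$

among kernels that reproduce at 0 the polynomials of degree less than $k$. It has the form $P-[P]_{\theta\|x\|^k}$, where $P$ is such a polynomial and $\theta=(nm^2/\alpha)\int|\Gamma|\,\|x\|^k$.

The minimizer is unique by strict convexity, and hence radial. In our notation the estimate is $\hat f_{SY}=\hat f_{\mu_d}$, where $\mu_d$ minimizes $V+B^2$ among rules and

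$$d\mu_d/d\nu=p_d-[p_d]_{B(\mu_d)r^k},\qquad p_d\in\mathcal P.\tag{2.1}$$

We shall see that $\mu_d$ concentrates on $l=\lceil k/2\rceil$ radii, so we first study rules with $l$ atoms.

Let $e=k-2l+2\in\{1,2\}$, and let $\mathcal Q$ be the span of $t^e,t^{e+2},\dots,t^k$. The relation $p(r)=r^kq(1/r)$ identifies $\mathcal P$ with $\mathcal Q$, and $p(0)$ is the coefficient $\ell(q)$ of $t^k$ in $q$. For nodes $\mathbf t=(1=t_1>\dots>t_l>0)$ put

$$w_i=t_i^{-e}\prod_{j\ne i}(t_i^2-t_j^2)^{-1}.$$

Then $w_i$ has sign $(-1)^{i-1}$. The divided difference formula in the variable $t^2$ gives

$$\sum_iw_iq(t_i)=\ell(q),\qquad q\in\mathcal Q.\tag{2.2}$$

So the measure $\mu_{\mathbf t}$ with mass $w_it_i^k$ at $1/t_i$ is a rule. It is the only rule carried by these points.

**LEMMA 5.** *$B(\mu_{\mathbf t})=\sum|w_i|$, and*

$$A(\mu_{\mathbf t})=\Big|\int r^kd\mu_{\mathbf t}\Big|=(-1)^{l-1}\sum w_i.$$

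*For even $k$ this equals $\prod t_i^{-2}\ge1$. For odd $k$ it is at least $(2k)^{-1/2}$.*

**PROOF.** The formula for $B$ is immediate. The functional

$$g\mapsto\int\tfrac12\{g(r)+g(-r)\}\,d\mu_{\mathbf t}-g(0)$$

has $2l+1$ nodes and annihilates polynomials of degree less than $2l$. It is therefore a multiple of a divided difference, and equals $c\int g^{(2l)}M$, where $M$ is the B-spline with these knots. The function $M$ is even, and B-splines are nonnegative and unimodal [3].

If $k=2l$, the maximum absolute value over $\mathcal W$ is thus attained when $g^{(k)}=k!$. If $k=2l-1$, the functional is $-c\int g^{(k)}M'$, and the maximum is attained when $g^{(k)}=k!\operatorname{sgn}r$. In both cases $g=|r|^k$ is extremal.

Finally, $\sum w_i$ is the divided difference of $y^{-e/2}$ at the points $t_i^2\in(0,1]$. For $e=2$ it equals $(-1)^{l-1}\prod t_i^{-2}$. For $e=1$ the mean value theorem shows that it has sign $(-1)^{l-1}$ and absolute value at least $4^{1-l}\binom{2l-2}{l-1}\ge(2k)^{-1/2}$. ∎

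For fixed $\mathbf t$, let $\tilde\mu_{\mathbf t}$ be the average of the dilates of $\mu_{\mathbf t}$ over $\lambda\in[1+d^{-1/2},1+2d^{-1/2}]$. This rule has Lebesgue density $O(d^{1/2})$, and the density of $\nu$ exceeds $(1+d^{-1/2})^{d-1}$ on its support. Hence

$$A(\tilde\mu_{\mathbf t})\le A(\mu_{\mathbf t})+o(1),\qquad B(\tilde\mu_{\mathbf t})\le B(\mu_{\mathbf t})+o(1),\qquad V(\tilde\mu_{\mathbf t})\to0.\tag{2.3}$$

Define

$$\begin{aligned}\tau_k&=2^{k-1},&\gamma_k&=\tau_k/k,&&k\text{ odd},\\ \tau_k&=2^{k-1}\cos^k\frac{\pi}{2k},\quad&\gamma_k&=\tau_k\tan\frac\pi{2k},\quad&&k\text{ even}.\end{aligned}\tag{2.4}$$

**LEMMA 6.** *There is a $p_*\in\mathcal P$ with $p_*(0)=\tau_k$ and $|p_*|\le r^k$ on $[1,\infty)$. Equality holds at exactly $l$ points of $[1,\infty)$, one of which is 1. The rule $\mu_*$ carried by these points has $B(\mu_*)=\tau_k$ and $A(\mu_*)=\gamma_k$.*

**PROOF.** Let $T_j$ denote the Chebyshev polynomial of degree $j$. For odd $k$ take $q_*=T_k$. For even $k$ take $q_*(t)=T_l((1+c)t^2-c)$ with $c=\cos(\pi/k)$, which vanishes at 0.

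In both cases $q_*\in\mathcal Q$, $\ell(q_*)=\tau_k$, and $|q_*|\le1$ on $(0,1]$. Equality holds at exactly $l$ points $1=t_1>\dots>t_l$, where $q_*(t_i)=(-1)^{i-1}$. Let $p_*$ correspond to $q_*$. Then (2.2) gives $\sum|w_i|=\tau_k$.

For odd $k$, $t_i=\cos((i-1)\pi/k)$. Discrete orthogonality of the cosines gives

$$\ell(q)=\frac{2^{k-1}}k\sum_{j=0}^k{}''\,(-1)^jq(\cos(j\pi/k)),$$

with the two end terms halved. Applied to odd $q$, this shows that $w_1=2^{k-1}/k$ and $w_i=(-1)^{i-1}2^k/k$ for $i>1$. Hence $|\sum w_i|=2^{k-1}/k$.

For even $k$, $(1+c)t_i^2=c+\cos((i-1)\pi/l)$. Use the identity

$$\prod_{j=1}^{l-1}2\{\cos\theta+\cos(j\pi/l)\}=\frac{\sin l\theta}{\sin\theta}$$

at $\theta=\pi/k$. It gives $\prod t_i^{-2}=(2+2c)^{l-1}\sin(\pi/k)=\gamma_k$. Lemma 5 completes the proof. ∎

**THEOREM 2.** *Under Assumption A, $a(\hat f_{SY})\to\gamma_k$ as $d\to\infty$. The limit is the same if the window is rescaled to minimize $a$, subject to the support of the kernel staying in $S$. The efficiency on $\mathcal H$ therefore tends to $(\beta_k/\gamma_k)^2$. This is $1/4$ for $k=2$, and is at most an absolute constant times $k^416^{-k}$.*

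**PROOF.** Comparison with $\tilde\mu_*$ gives $V(\mu_d)+B(\mu_d)^2\le\tau_k^2+o(1)$. On the other hand,

$$\tau_k=\int p_*\,d\mu_d\le B(\mu_d)+V(\mu_d)^{1/2}\,\|(|p_*|-r^k)_+\|_\nu,$$

and the last norm tends to 0 by (1.3). Thus

$$B(\mu_d)\to\tau_k,\qquad V(\mu_d)\to0.\tag{2.5}$$

We claim that $\mu_d\to\mu_*$ weakly. By (2.1) and (2.5), $p_d$ is bounded in $L^2[1,2]$, so its coefficients are bounded. Using (2.1) again, all $\mu_d$ with $d$ large are carried by one interval $[0,C]$. Also $|\mu_d|[0,1]\le V(\mu_d)^{1/2}\to0$ and $|\mu_d|[1,C]\le B(\mu_d)$.

Any weak limit point $\mu$ is therefore a rule on $[1,C]$ with $B(\mu)\le\tau_k$. Since

$$\tau_k=\int p_*\,d\mu\le\int|p_*|\,d|\mu|\le B(\mu),$$

it is carried by the points where $|p_*|=r^k$. So $\mu=\mu_*$, as claimed.

Modulo $\mathcal P$, the set $\mathcal W$ is relatively compact in $C[0,C]$. Hence $A(\mu_d)\to\gamma_k$, and Lemma 2 gives $a(\hat f_{SY})\le\gamma_k+o(1)$.

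Now dilate $\mu_d$ by any permitted $\lambda$, and fix $0<\epsilon<1$. If $\lambda\ge1-\epsilon$, take $u=-r^k$. The absolute bias at $f_u\in\mathcal H$ is

$$\delta\lambda^k\Big|\int r^kd\mu_d\Big|\ge\delta(1-\epsilon)^k(\gamma_k-o(1)).$$

If $\lambda<1-\epsilon$, take $u=0$. The variance at $f_0$ is at least $\delta^2\{\lambda^{-d}V(\mu_d)/4-1/2\}$. Because $\mu_*$ has an atom at 1, the mass $|\mu_d|[0,1+\epsilon]$ is bounded away from 0. The Schwarz inequality then gives $V(\mu_d)\ge c(1+\epsilon)^{-d}$ with $c>0$. So $\lambda^{-d}V(\mu_d)\ge c(1-\epsilon^2)^{-d}\to\infty$.

Since $\epsilon$ is arbitrary, $a\ge\gamma_k-o(1)$ uniformly in $\lambda$. The remaining statements follow from Theorem 1, Lemma 4 and (2.4). ∎

## 3. Estimates for both classes

One might hope that some other estimate is minimax over $\mathcal F$ and also efficient on $\mathcal H$. The obstruction is measured by

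$$\sigma_k=\inf_{\mathbf t}\{A(\mu_{\mathbf t})+B(\mu_{\mathbf t})\}=\inf_{\mathbf t}\ 2\sum_{l-i\text{ even}}|w_i|,\tag{3.1}$$

where the second form comes from Lemma 5.

**LEMMA 7.** *The infimum is attained, at a rule $\mu_\circ$ say. There is a $p_\circ\in\mathcal P$ with $|p_\circ(0)|=\sigma_k$ and $0\le p_\circ\le2r^k$ on $[1,\infty)$. For even $k$, $\sigma_k=2^{k-1}$. Also $\sigma_3=3\sqrt3$.*

**PROOF.** If two nodes merge or $t_l\to0$, then $\sum|w_i|\to\infty$. So the infimum is attained. At minimizing nodes, choose $q\in\mathcal Q$ with $q(t_i)=2$ for $l-i$ even and $q(t_i)=0$ otherwise. By (2.2), $|\ell(q)|=\sigma_k$.

Hold this $q$ fixed and differentiate (2.2) in $t_i$, for $i\ge2$:

$$\sum_j\frac{\partial w_j}{\partial t_i}\,q(t_j)+w_i\,q'(t_i)=0.$$

Up to sign, the sum is the derivative of the quantity minimized in (3.1), so it vanishes. Thus $q'(t_i)=0$ for $2\le i\le l$.

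Now $q'$ is $t^{e-1}$ times a polynomial of degree $l-1$ in $t^2$, so it has no other positive zeros. Therefore $q$ is monotone between consecutive points of $0,t_l,\dots,t_1$, and $0\le q\le2$ on $[0,1]$. Take $p_\circ(r)=r^kq(1/r)$.

For even $k$ we have $|q-1|\le1$ on $[-1,1]$, and Chebyshev's bound on the leading coefficient gives $\sigma_k\le2^{k-1}$. Conversely, (2.2) applied to $T_k-T_k(0)$ gives $2^{k-1}\le\sum|w_i|+|\sum w_i|$ for all nodes. For $k=3$, (3.1) is the minimum of $2/\{t(1-t^2)\}$ on $(0,1)$, which is $3\sqrt3$. ∎

**THEOREM 3.** *Let $d\to\infty$ under Assumption A.*

*(i) Given numbers $a_0$ and $b_0$, there are estimates with $a\le a_0+o(1)$ and $b\le b_0+o(1)$ if and only if*

$$a_0\ge\beta_k,\qquad b_0\ge\tau_k,\qquad a_0+b_0\ge\sigma_k.\tag{3.2}$$

*(ii) For estimates $n^{-1}\sum\Gamma(X_i)$ with arbitrary measurable kernels $\Gamma$, $a\to\beta_k$ implies $b\to\infty$.*

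**PROOF.** *Necessity in (i).* The first inequality comes from Theorem 1.

For the second, let $u=p_*-[p_*]_{r^k}$. Then $f_{\pm u}\in\mathcal F$ and $u(0)=\tau_k$. The function $u$ is Lipschitz and vanishes on $[1,\infty)$. Lemma 3 and (1.3) give $b\ge\tau_k-O(d^{-2})$.

For the third, take

$$u=-r^k,\qquad w=-p_\circ+[\,p_\circ-r^k\,]_{r^k}.$$

Then $f_u\in\mathcal H$, $f_w\in\mathcal F$ and $|u(0)-w(0)|=\sigma_k$. By Lemma 7, $u=w$ on $[1,\infty)$. The same argument gives $a+b\ge\sigma_k-O(d^{-2})$.

*Sufficiency in (i).* We use a limited translation estimate, in the sense of Efron and Morris [7]. Let $\hat f_\circ$ be the kernel estimate given by $\tilde\mu_\circ$. Put $A_\circ=A(\mu_\circ)$, so that $B(\mu_\circ)=\sigma_k-A_\circ$, and let $c=|A_\circ-a_0|$. Define

$$\hat f=\hat f_\circ+[\,\hat f_1-\hat f_\circ\,]_{c\delta},\tag{3.3}$$

where $\hat f_1=\hat f_{\mu^H}$ if $a_0\le A_\circ$, and $\hat f_1=\hat f_{SY}$ otherwise. Let $Z,Z_\circ,Z_1$ be the errors of $\hat f,\hat f_\circ,\hat f_1$ divided by $\delta$. Since $Z$ is the point of $[Z_\circ-c,Z_\circ+c]$ nearest to $Z_1$,

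$$|Z|\le|Z_\circ|+c\qquad\text{and}\qquad|Z|\le\max(|Z_1|,\,|Z_\circ|-c).\tag{3.4}$$

By (1.7), (2.3) and (2.5), the variances of $Z_\circ$ and $Z_1$ tend to 0 uniformly on $\mathcal F$. So in (3.4) these errors may be replaced by their means, at a cost $o(1)$ in $L^2$.

If $a_0\le A_\circ$, use the second bound on $\mathcal H$ and the first on $\mathcal F$. Up to $o(1)$,

$$a\le\max(\beta_k,A_\circ-c)=a_0,\qquad b\le\sigma_k-A_\circ+c=\sigma_k-a_0\le b_0.$$

If $a_0>A_\circ$, use them the other way round. Up to $o(1)$,

$$a\le A_\circ+c=a_0,\qquad b\le\max(\tau_k,\sigma_k-a_0)\le b_0 .$$

*Proof of (ii).* We may assume that $b$ is finite. Fix $0<y\le1$ and set

$$g(r)=(1+y)^kg_*\Big(\frac r{1+y}\Big),\qquad\psi=[g]_{y^kr^k},\qquad\varphi=g-\psi .$$

Since $|g(r)|\le(1+y-r)_+^k$, we have $|\psi|\le y^k$, and $\varphi$ vanishes on $[1,\infty)$. By (1.3), $\|\varphi\|_\nu=O(1/d)$.

The functional $\Lambda(u)=\delta^{-1}\int\Gamma(f_u-f_0)$ is linear in $u$. Subtracting the biases at $f_{\pm g}\in\mathcal H$ gives $|\Lambda(g)-g(0)|\le a$. Subtracting those at $f_{\pm\psi/y^k}\in\mathcal F$ gives $|\Lambda(\psi)|\le y^kb$. The variance of $\Gamma(X_1)$ under $f_0$ is at most $n\delta^2a^2$, so (1.4) and the Schwarz inequality give $|\Lambda(\varphi)|\le\sqrt5\,a\|\varphi\|_\nu$. Together these yield

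$$a\,(1+O(1/d))+y^kb\ \ge\ \beta_k(1+y)^k.$$

If $a\to\beta_k$, then $\liminf b\ge k\beta_ky^{1-k}$. Let $y\to0$. ∎

**COROLLARY.** *Let $d\to\infty$ under Assumption A. Among estimates with $b(\hat f)\sim\inf b$, the largest limiting efficiency on $\mathcal H$ is*

$$\Big(\frac{\beta_k}{\sigma_k-\tau_k}\Big)^2\le\min\Big(\frac14,\ \frac{8k^3}{4^k}\Big).$$

**PROOF.** Applying a rule $\mu_{\mathbf t}$ to $p_*$ shows that $B(\mu_{\mathbf t})\ge\tau_k$. By Lemma 5, then, $\sigma_k-\tau_k\ge(2k)^{-1/2}$, and $\sigma_k-\tau_k\ge1$ for even $k$.

Combined with $\beta_k\le k2^{1-k}$, this gives the bound $8k^34^{-k}$. It also gives the bound $1/4$ except when $k=2,3,5$. In those cases use $\beta_2=\frac12$, $\ \beta_3=1-2^{-1/2}$, $\ \sigma_3-\tau_3=3\sqrt3-4$, and $\beta_5=(17-9\sqrt3)/16$.

In particular $\sigma_k-\tau_k>\beta_k$. By Theorem 3, $\inf b\to\tau_k$, and the least $a_0$ compatible with $b_0=\tau_k$ is $\sigma_k-\tau_k$. ∎

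## 4. Remarks and examples

**A. The constants.** Table 1 is computed from (1.5), (2.4) and Lemma 7. The last two columns are limiting efficiencies on $\mathcal H$. The first of these is for the kernel of [12], and the second is for the best estimate that is minimax over $\mathcal F$. For these orders, nearly all of the loss is due to the choice of class.

**TABLE 1**

| $k$ | $\beta_k$ | $\gamma_k$ | $\tau_k$ | $\sigma_k$ | $(\beta_k/\gamma_k)^2$ | $\beta_k^2/(\sigma_k-\tau_k)^2$ |
|---|---|---|---|---|---|---|
| 2 | .5 | 1 | 1 | 2 | .25 | .25 |
| 3 | .293 | 1.333 | 4 | 5.196 | .048 | .060 |
| 4 | .161 | 2.414 | 5.828 | 8 | .0045 | .0055 |
| 6 | .0475 | 6.964 | 25.99 | 32 | .000046 | .000062 |

**B. Finite dimension.** For $k=2$ the limit (0.1) is attained by a familiar kernel of order *four*. Let $d\ge5$ and $d\mu=G\,d\nu$, where

$$G(r)=\tfrac1{16}(d+2)(d+4)\,(1-r^2)_+\,\{d+2-(d+6)r^2\}.$$

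Direct integration gives $\int d\mu=1$, $\int r^2d\mu=0$, and

$$M_1:=\int r\,d\mu=\frac{d(d+2)(d+4)}{2(d+1)(d+3)(d+5)},\qquad V(\mu)=\frac{(d+2)^2(d+4)}{2(d+8)}.$$

Put $N(t)=\int(r-t)_+d\mu$. Taylor's formula gives $A(\mu)=2\int_0^1|N|$. This equals $4\int_0^1N_+$, because $\int_0^1N=0$.

On $[0,\frac12]$ we have $G\le G(0)$, so

$$N(t)\le M_1-t+G(0)\,t^{d+1}/(d+1).$$

Since $G(0)\le2^d$ and $M_1\le d/(2d+2)$, it follows that $N(\frac12)\le0$. On $[\frac12,1]$ the function $N$ is first convex and then concave, with $N(1)=N'(1)=0$. So $N\le0$ there, and

$$A(\mu)\le A_d:=2M_1^2+\frac{2^{-d}G(0)}{(d+1)(d+2)}.$$

The kernel of [12] is a dilate of $\frac12(d+2)(1-r^2)_+$, which has $A=B=d/(d+4)$ and $V=2(d+2)/(d+4)$. For fixed $d$ and $n\to\infty$, its risk bound from Lemma 2 is attained asymptotically at $f_u$ with $u=-r^2$.

The minimum over $\lambda$ of $\lambda^{-d}V+\lambda^4A^2$ is proportional to $A^{2d/(d+4)}V^{4/(d+4)}$. As $n\to\infty$, the efficiency of $\hat f_{SY}$ on $\mathcal H$ is therefore asymptotically at most

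$$\Big(\frac{(d+4)A_d}{d}\Big)^{2d/(d+4)}\Big(\frac{(d+2)(d+4)^2}{4(d+8)}\Big)^{4/(d+4)}.\tag{4.1}$$

Table 2 gives (4.1), rounded upward. By contrast, for the one-dimensional kernels compared in [1] it does not pay to use an order higher than the assumed smoothness.

**TABLE 2**

| $d$ | 8 | 16 | 32 | 64 | $\infty$ |
|---|---|---|---|---|---|
| Efficiency at most | .90 | .67 | .50 | .39 | .25 |

**C. The bound on $f$.** We required $f\le\alpha$ on $S$ in order to have uniformity in $n$ and $d$. Suppose only $f(0)\le\alpha$ is required, as in [12], and $n\to\infty$ before $d\to\infty$. The lower bounds still hold, since the classes are larger. The Taylor polynomials are bounded in $L^1(S)$, so $f\le\alpha+o(1)$ uniformly on windows of radius $O(h)$. The upper bounds therefore hold as well.

**D. What is not covered.** The theorems concern an interior point, a fixed integer $k$, and the operator norm of the derivative. They do not give the exact minimax constant for a fixed $d$. For odd $k\ge5$ we have $\sigma_k$ only as the finite-dimensional minimum (3.1).
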